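# Target Tracking under Correlated Noise: Convergence of the Plain Least-Squares Self-Tuning Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider steers electricity consumption toward moving targets by setting prices, and the noise on the consumption is correlated over time. We study the simplest strategy: regress consumption on contexts, prices and recent tracking errors, then pick the price whose predicted consumption equals the target. This regression is biased, and the strategy has no exploration bonus, projection or stability check. It is the self-tuning regulator of Åström and Wittenmark (1973), whose convergence under correlated noise was predicted by Ljung (1977) under a positive-real condition $\gamma<1$.

We prove this prediction when the price effects are known. Almost surely, for any bounded sequences of contexts and targets, the regret against the best causal strategy is at most $(1+o(1))\,\sigma^2d\ln T/(1-\gamma^2)$. The constant is attained, and Ljung's condition is necessary for a logarithmic guarantee. When the price effects must also be learned, the same bound holds under an explicit excitation condition. The main tool is an inequality that bounds the leverage of an observation by the average regret.

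## 1. Introduction

Demand side management uses prices to bring consumption close to a level chosen by the provider. Brégère, Gaillard, Goude and Stoltz (2019) treat it as a contextual bandit problem with quadratic loss. For attainable targets and a global noise, they combine ridge regression with an optimistic bonus and obtain a regret of order $d^2\ln^2T$, where $d$ is the number of parameters.

Their noise is independent over time. Yet the covariances they report between residuals one day apart are significantly different from zero. With correlated noise, part of the next deviation is predictable, and a strategy that fails to compensate for it has linear regret against one that does.

The obvious remedy is to add the recent tracking errors to the regressors. These are correlated with the noise, so the usual confidence ellipsoids are no longer valid. Åström and Wittenmark (1973) discovered that the remedy may nevertheless work: *if* the biased estimates converge, they produce the optimal controller. Whether they do converge is one of the oldest questions of adaptive control. To our knowledge, the existing answers assume stability, change the algorithm, or restrict the noise to be white or of order one.

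Section 2 presents two models, according to whether the price effects are known, and discusses the literature. Section 3 proves convergence and logarithmic regret in the first model under Ljung's condition alone. Section 4 treats the second model under an additional condition, which we have not been able to remove. Section 5 computes the exact regret constant for seasonal contexts and shows that Ljung's condition is necessary. The remaining proofs are in the appendices.

**Notation.** Sequences vanish for $t\le0$, and $z$ is the lag operator, $zf_t=f_{t-1}$. We identify a power series $G$ with its coefficients $(G_j)$, whose Euclidean and $\ell^1$ norms are $|G|$ and $|G|_1$. We write $\|v\|_V^2=v^\top Vv$ and $\|G\|_\infty=\max_{|z|=1}|G(z)|$. We often use the inequality
$$\sum_{t\le n}(Gf_t)^2\le\|G\|_\infty^2\sum_{t\le n}f_t^2 .$$
Asymptotic statements hold almost surely. The letter $K$ denotes a finite, possibly random constant that does not depend on time.

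## 2. Setting and Models

### 2.1 Modeling of a Consumption with Memory

At round $t$, the provider sees a context $x_t\in\mathbb R^m$ and a target $c_t\in\mathbb R$, and picks a price signal $p_t\in\mathbb R$. Contexts and targets are arbitrary bounded deterministic sequences. The consumption $Y_t$ satisfies
$$A(z)Y_t=\mu^\top x_t+B(z)p_t+C(z)\varepsilon_t .$$

The polynomials $A$ and $C$ have degree at most $k$, where $k\ge1$, and $A_0=C_0=1$. They describe the inertia of the consumption and the correlation of the noise. The polynomial $B$ has degree at most $q$ and describes the immediate and delayed effects of prices.

We make the standard assumption that $B$ and $C$ have no zero in the closed unit disc. We denote by $B_-$ and $B_+$ the minimum and maximum of $|B(z)|$ on the unit circle. Nothing is assumed about the zeros of $A$.

The $\varepsilon_t$ are martingale differences for a filtration $(\mathcal F_t)$. They satisfy $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$, and $\mathbb E[|\varepsilon_t|^{2+\delta}\mid\mathcal F_{t-1}]$ is bounded by a constant for some $\delta>0$. We measure the correlation of the noise by
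$$\gamma=\|C-1\|_\infty .$$
Since $2\operatorname{Re}(1/w)-1=(1-|w-1|^2)/|w|^2$, the inequality $\gamma<1$ is exactly Ljung's condition that $1/C-1/2$ be strictly positive real.

Finally, we assume that $(A-1)c_t$ is a fixed linear function of $x_t$. This is automatic if $A=1$ or $c\equiv0$. Otherwise, it suffices to append past targets to the context. The tracking error $y_t=Y_t-c_t$ then satisfies, for some $\nu\in\mathbb R^m$,
$$Ay_t=\nu^\top x_t-c_t+Bp_t+C\varepsilon_t. \tag{1}$$

The provider knows $k$ and $q$, but not $A$, $C$, $\mu$ or $\sigma$. Let $J\subseteq\{0,\dots,q\}$ be the set of indices $j$ for which $B_j$ is unknown.

**Model 1: known price effects.** The set $J$ is empty.

**Model 2: unknown price effects.** The set $J$ is nonempty, and may be all of $\{0,\dots,q\}$.

**Example 1.** Take $A=1$, $q=0$ and $J=\{0\}$, and let $x_t$ contain spline features of temperature and calendar variables. For $C=1$, this is the additive model of Brégère et al. (2019) with two tariffs and a global noise, without the constraint $p_t\in[0,1]$.

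**Example 2.** Take no context, $c\equiv0$ and $J=\{1,\dots,q\}$. This is the unit-delay problem of Åström and Wittenmark (1973), with the leading gain fixed at its true value. Plants without zeros ($q=0$) fall under Model 1.

### 2.2 Regret against the Best Causal Strategy

Since $p_t$ is $\mathcal F_{t-1}$-measurable, so is $e_t=y_t-\varepsilon_t$. Hence
$$\mathbb E\big[(Y_t-c_t)^2\mid\mathcal F_{t-1}\big]=\sigma^2+e_t^2 .$$
A provider who knows all parameters achieves $e_t=0$ by playing
$$p_t^\star=B^{-1}\big(c_t-\nu^\top x_t+(A-C)\varepsilon_t\big).$$
The regret is therefore
$$R_T=\sum_{t=1}^Te_t^2 .$$
As $p_t-p_t^\star=B^{-1}Ae_t$, a bound on $R_T$ also controls the distance to the optimal prices.

### 2.3 Summary: Protocol and Strategy

Set $d=k+m+|J|$ and
$$\phi_t=\big(y_{t-1},\dots,y_{t-k},\;x_t,\;(p_{t-j})_{j\in J}\big)\in\mathbb R^d,\qquad Z_t=Y_t-\sum_{j\notin J}B_jp_{t-j}.$$

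> **Protocol 1: plain least-squares tracking**
>
> **Input:** any $\lambda>0$ and $\hat\theta_0\in\mathbb R^d$. Set $V_0=\lambda I$.
>
> **For** $t=1,2,\dots$
> 1. Observe $x_t$ and $c_t$.
> 2. Pick $p_t$ such that $\hat\theta_{t-1}^\top\phi_t+\sum_{j\notin J}B_jp_{t-j}=c_t$.
> 3. Observe $Y_t$ and suffer the loss $(Y_t-c_t)^2$.
> 4. Set $V_t=V_{t-1}+\phi_t\phi_t^\top$ and $\hat\theta_t=V_t^{-1}\big(\lambda\hat\theta_0+\sum_{i\le t}Z_i\phi_i\big)$.

Step 2 makes the prediction error equal to the tracking error. Thus
$$Z_t-\hat\theta_{t-1}^\top\phi_t=y_t,\qquad \hat\theta_t=\hat\theta_{t-1}+V_t^{-1}\phi_ty_t. \tag{2}$$

When $0\in J$, Step 2 requires a nonzero estimate $\hat B_{0,t-1}$ of $B_0$. In that case we take $\hat B_{0,0}\neq0$ and assume that the conditional laws of the $\varepsilon_t$ have no atoms. As $V_t^{-1}\phi_t$ is predictable, (2) shows by induction that the estimate almost surely never vanishes.

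### 2.4 Literature Discussion: Self-Tuning Regulators

For white noise ($C=1$), the regression is well specified and the strategy is well understood. Kumar (1990) proved optimality for Gaussian noise and almost every parameter. Guo and Chen (1991) covered every parameter, with the leading gain known or its estimate kept away from zero, and Guo (1995) obtained a logarithm law. Liu (2026) recently treated an unknown gain with no modification of its estimate, still for martingale noise. Singh et al. (2023) give finite-time bounds for a strategy that explores and clips its inputs.

For correlated noise, Ljung (1977) identified the condition $\gamma<1$ by his differential-equation method. The argument presupposes that the closed loop is kept stable. Unconditional results were then obtained for other estimators:

- stochastic gradients (Goodwin, Ramadge and Caines, 1981);
- extended least squares, which adds *a posteriori* residuals to the regressors (Solo, 1979; Lai and Wei, 1986; Guo and Chen, 1991);
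- weighted least squares (Bercu, 1995).

In the closely related estimation problem, Hannan (1976) treated first-order moving averages. The stability issue is real: Xu and Li (2019) show that arbitrarily small bounded disturbances can destabilize a least-squares regulator.

Our results concern the unmodified strategy. They do not contain those of Brégère et al. (2019), which hold in finite time and allow constrained prices and adaptively chosen contexts.

## 3. Main Result, with Model 1

### 3.1 Statement

**Theorem 1.** *In Model 1, assume that $\gamma<1$. Then, for every $\lambda$ and $\hat\theta_0$, Protocol 1 satisfies almost surely*
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\frac{\sigma^2d}{1-\gamma^2}. \tag{3}$$
*Moreover, for $i\le k$, the $i$-th coordinate of $\hat\theta_T$ equals $C_i-A_i+O\big(\sqrt{\ln T/T}\big)$.*

The coefficient of $y_{t-i}$ in the true model is $-A_i$. The estimate has asymptotic bias $C_i$, which is exactly what cancels the predictable part of the noise. No excitation is required of the contexts or the targets.

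Taking $A=B=1$ and $c\equiv0$ gives a result about estimation. The recursion below is known as pseudo-linear regression, or RML1, with *a priori* errors and no stability monitoring.

**Corollary 1.** *Suppose that $Z_t=\mu^\top x_t+C\varepsilon_t$ is observed, with $\gamma<1$. Define $y_t$ and $\hat\theta_t$ by (2), with $\phi_t=(y_{t-1},\dots,y_{t-k},x_t)$. Then, almost surely, the first $k$ coordinates of $\hat\theta_T$ converge to $(C_1,\dots,C_k)$, and $\sum_{t\le T}(y_t-\varepsilon_t)^2=O(\ln T)$.*

### 3.2 Structure of the Analysis

We analyze both models at once, using a number $\kappa\ge0$. It equals $0$ in Model 1 and is defined in Section 4 for Model 2.

For $s\in[0,1]$, let
$$\theta^{(s)}=\big((sC_i-A_i)_{1\le i\le k},\;\nu,\;(B_j)_{j\in J}\big).$$
This segment joins the true model $\theta^{(0)}$ to the optimal controller $\theta^{(1)}$. Define the leverage $h_t=\phi_t^\top V_{t-1}^{-1}\phi_t$ and
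$$X_n=\sum_{t\le n}\frac{e_t^2}{1+h_t},\qquad H_n=\sum_{t\le n}\frac{h_t}{1+h_t}\le\ln\frac{\det V_n}{\lambda^d}.$$

**Lemma 1.** *For any value of $\gamma$ and each fixed $s\in[0,1]$,*
$$(1+o(1))X_n+\|\hat\theta_n-\theta^{(s)}\|_{V_n}^2\le(\gamma^2+o(1))\sum_{t\le n}\big((1-s)\varepsilon_t-se_t\big)^2+(\sigma^2+o(1))H_n+O(1).$$

**Comment.** The choice $s=1$ is the classical positive-real argument, and it gives (3) once we know that $h_t\to0$. The obstacle is that the estimate may repeatedly make the closed loop unstable. The resulting bursts can have energy of order $t$ and leverage of order one, so $X_n$ counts only a fraction of their regret.

The next lemma gives rough bounds. We split a vector $v\in\mathbb R^d$ as $v=(Q,\pi,P)$, following the three blocks of $\phi_t$.

**Lemma 2.** *Assume that $\gamma(1+\kappa)<1$.*

*(a) We have $R_n=O(n)$ and $\operatorname{Tr}V_n=O(n)$.*

*(b) For all large $n$, every $v$ with $\|v\|_{V_n}^2\le\sigma^2n$ satisfies $|Q|\le K$. In Model 2, it also satisfies $|v|\le K$ and $|P|\le\kappa B_-/2$.*

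The following inequality is the key step.

**Proposition 1.** *Assume that $\gamma(1+\kappa)<1$, and let $r=\limsup_n R_n/(\sigma^2n)$. Then*
$$\limsup_{t\to\infty}h_t\le(1+\kappa)^2\,r .$$

**Comment.** In Model 1 the factor in front of $r$ is exactly $1$, whatever the number of lags. Any larger factor would lose part of the range $\gamma<1$ in the argument below. The proof uses the shift structure of the regressors, which also underlies fast least-squares algorithms (Ljung, Morf and Falconer, 1978).

**Proof of Theorem 1.** We only use $\gamma(1+\kappa)<1$. By Lemma 2(a), $r$ is finite and $H_n\le d\ln n+O(1)$. Proposition 1 gives
$$\limsup_n\frac{X_n}{\sigma^2n}\ge\frac{r}{1+(1+\kappa)^2r}\ge\frac1{(1+\kappa)^2}\cdot\frac r{1+r}.$$

On the other hand, $\sum_{t\le n}e_t\varepsilon_t=o(n)$ by the martingale law of large numbers. Applying Lemma 1 to all rational $s$ gives
$$\limsup_n\frac{X_n}{\sigma^2n}\le\gamma^2\inf_{s\in[0,1]}\big\{(1-s)^2+s^2r\big\}=\gamma^2\,\frac r{1+r}.$$

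Since $\gamma(1+\kappa)<1$, the two bounds force $r=0$. Proposition 1 then gives $h_t\to0$, so $X_n=(1+o(1))R_n+O(1)$. Lemma 1 with $s=1$ now reads
$$(1-\gamma^2+o(1))R_n+\|\hat\theta_n-\theta^{(1)}\|_{V_n}^2\le(\sigma^2d+o(1))\ln n. \tag{4}$$
This proves (3). The rate for the estimates follows from (4) and Lemma 2(b), by homogeneity. ∎

## 4. Learning the Price Effects, with Model 2

Let $\phi_t^\star=(\varepsilon_{t-1},\dots,\varepsilon_{t-k},x_t,(p^\star_{t-j})_{j\in J})$ be the regressor of the optimal strategy.

*Assumption 1: excitation.* There are constants $\tau,\tau'>0$ such that, almost surely, for all large $n$ and all $v=(Q,\pi,P)$,
$$\frac1n\sum_{t\le n}(v^\top\phi_t^\star)^2\ge\max\big\{\tau^2|P|^2,\;\tau'^2|v|^2\big\}.$$

Thus $\tau$ measures the variation of the optimal prices that the other regressors do not explain. We set
$$\kappa=8\cdot3^{k+q+1}\,\frac{B_+}{B_-^2}\,\frac\sigma\tau .$$

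**Theorem 2.** *In Model 2, suppose that Assumption 1 holds and that $\gamma(1+\kappa)<1$. Then Protocol 1 satisfies (3) almost surely, and $\hat\theta_T=\theta^{(1)}+O\big(\sqrt{\ln T/T}\big)$. In particular, the price effects are estimated consistently.*

**Proof.** The derivation of (4) applies unchanged, and Lemma 2(b) now controls all coordinates. ∎

In Example 1, Assumption 1 holds when the empirical second-moment matrices of $(x_t,c_t)$ are eventually uniformly positive definite. One may then take for $|B_0|\tau$ any number below the lower limit of the root-mean-square residual of $c_t$ on $x_t$. Every noise with $\gamma<1$ is therefore covered once the targets vary enough.

In Example 2, the noise itself provides the excitation. Any $\tau$ below
$$\sigma\min_{Q,\;|P|=1}\big|Q+P(A-C)/B\big|$$
is suitable, where $Q$ and $P$ are polynomials without constant term, of degrees at most $k$ and $q$. This minimum is positive when $B$ has degree $q$ and is coprime with $A-C$.

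**Comment.** The constant in $\kappa$ is crude. More importantly, we do not know whether $\gamma<1$ alone suffices in Model 2. Ljung's prediction thus remains open for unknown price effects under weak excitation.

## 5. Exact Constant and Necessity of the Condition

We return to Model 1 and consider seasonal contexts. Let $\Omega\subset\mathbb R/2\pi\mathbb Z$ be a finite, possibly empty set with $\Omega=-\Omega$. The vector $x_t$ lists $\sqrt2\cos\omega t$ and $\sqrt2\sin\omega t$ for $\omega\in\Omega\cap(0,\pi)$, and $\cos\omega t$ for $\omega\in\Omega\cap\{0,\pi\}$.

Let $\mathsf N$ be the $k\times k$ lower shift matrix and set $\mathsf G=C(\mathsf N)^{-1}$. All eigenvalues of $\mathsf G$ equal $1$, so the equation
$$\mathsf G\mathsf P+\mathsf P\mathsf G^\top-\mathsf P=I$$
has a unique solution $\mathsf P$. Let $\Sigma$ be the $k\times k$ Toeplitz matrix with symbol $|C|^{-2}$.

**Theorem 3.** *Consider Model 1 with these contexts. Assume that each conditional moment of the noise is bounded by a constant, as is the case for conditionally sub-Gaussian noise.*

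*(i) If $\gamma<1$, then almost surely*
$$\lim_{T\to\infty}\frac{R_T}{\sigma^2\ln T}=\operatorname{Tr}(\mathsf P\Sigma)+\sum_{\omega\in\Omega}\frac1{1-|C(\mathrm e^{\mathrm i\omega})-1|^2}.$$

*(ii) If $|C(\mathrm e^{\mathrm i\omega})-1|\ge1$ for some $\omega\in\Omega$, then $\limsup_T R_T/\ln T=\infty$ almost surely.*

For $k=1$ and $C=1+\gamma z$, we have $\mathsf P=1$ and $\Sigma=1/(1-\gamma^2)$. The limit in (i) is then $d/(1-\gamma^2)$, so (3) cannot be improved.

Theorems 1 and 3(ii) also give a characterization. For such noises, Protocol 1 has logarithmic regret on all instances of Model 1 with noise polynomial $C$ **if and only if** $1/C-1/2$ is strictly positive real.

---

# Supplementary Material

Appendices A, B, C and D prove Lemma 1, Lemma 2, Proposition 1 and Theorem 3, respectively.

We use four standard almost-sure facts. The first two follow from the local convergence theorem of Chow (1965), the third from the Borel–Cantelli lemma, and the fourth from Lemma 1 of Lai and Wei (1982).

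- **(M1)** If $f_t$ is predictable, then $\sum_{t\le n}f_t\varepsilon_t=o\big(\sum_{t\le n}f_t^2\big)+O(1)$.
- **(M2)** If $f_t\in[0,1]$ is predictable, then $\sum_{t\le n}f_t\varepsilon_t^2=(\sigma^2+o(1))\sum_{t\le n}f_t+O(1)$.
- **(M3)** For some $\eta>0$, we have $\max_{t\le n}|\varepsilon_t|=O(n^{1/2-\eta})$.
- **(M4)** Let $\xi_t$ be bounded deterministic vectors and fix $j\ge0$. For all $n\ge2$ and all $v$,
$$\Big(\sum_{t\le n}v^\top\xi_t\,\varepsilon_{t-j}\Big)^2\le K\ln n\,\Big(|v|^2+\sum_{t\le n}(v^\top\xi_t)^2\Big).$$

For real sequences, we write $\langle f,g\rangle_n=(\sigma^2n)^{-1}\sum_{t\le n}f_tg_t$, with associated seminorm $\|\cdot\|_n$. By (M1) and (M2),
$$\langle z^i\varepsilon,z^j\varepsilon\rangle_n\to\mathbf 1_{\{i=j\}}.$$

## A. Proof of Lemma 1

Expanding the update (2) gives, for every $\theta$,
$$\|\hat\theta_t-\theta\|_{V_t}^2+\Delta_t=\|\hat\theta_{t-1}-\theta\|_{V_{t-1}}^2+(Z_t-\theta^\top\phi_t)^2,\qquad\text{where }\Delta_t=\frac{y_t^2}{1+h_t}.$$
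By (1), we have $Z_t-\phi_t^\top\theta^{(s)}=\varepsilon_t+f_t$, where
$$f=(C-1)\big((1-s)\varepsilon-se\big).$$
This sequence is predictable because $C-1$ has no constant term. Summing over $t$,
$$\sum_{t\le n}\Delta_t+\|\hat\theta_n-\theta^{(s)}\|_{V_n}^2=\sum_{t\le n}(\varepsilon_t+f_t)^2+O(1). \tag{5}$$

By (M1), the right-hand side equals $\sum\varepsilon_t^2+(1+o(1))\sum f_t^2+O(1)$. Since $e_t$ and $h_t$ are predictable, (M1) and (M2) give
$$\sum_{t\le n}\Delta_t=\sum_{t\le n}\varepsilon_t^2-(\sigma^2+o(1))H_n+(1+o(1))X_n+O(1).$$
The lemma follows from $\sum f_t^2\le\gamma^2\sum((1-s)\varepsilon_t-se_t)^2$. ∎

We also record two consequences of (5) with $s=0$:
$$\sum_{t\le n}\Delta_t\le Kn,\qquad\|\hat\theta_n-\theta^{(0)}\|_{V_n}^2\le Kn. \tag{6}$$

## B. Proof of Lemma 2

### Step 1: Rounds with large leverage are rare

Fix a horizon $n$. For $0\le t\le n$, set $E_t=n+\sum_{i\le t}y_i^2$, and let $M_n=\max_{1\le t\le n}E_t/E_{t-1}$. We call $n$ *regular* if $M_n\le n^4$.

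Let $\psi_t=(y_{t-1},\dots,y_{t-k},x_t,p_{t-1},\dots,p_{t-q})$. By (1),
$$p=B^{-1}\big(Ay+c-\nu^\top x-C\varepsilon\big). \tag{7}$$
We may therefore fix one constant $K$ such that (6) holds and, for all $t\le n$,
$$\sum_{i\le t}|\phi_i|^2\le KE_t,\qquad|\psi_t|^2\le KE_{t-1}. \tag{8}$$

Put $\Lambda=4K^2n$ and $h_t'=\phi_t^\top(V_{t-1}+\Lambda I)^{-1}\phi_t$, so that $h_t'\le h_t$. The matrix determinant lemma gives
$$\prod_{t\le n}\frac{1+h_t}{1+h'_t}=\frac{\det V_n}{\det(V_n+\Lambda I)}\Big(1+\frac\Lambda\lambda\Big)^d\le\Big(1+\frac\Lambda\lambda\Big)^d.$$
Hence only $O(\ln n)$ rounds satisfy $1+h_t>2(1+h'_t)$. In every other round,
$$E_t-E_{t-1}=\Delta_t(1+h_t)\le2\Delta_t\Big(1+\frac{KE_t}\Lambda\Big),$$
and so
$$\frac{E_t}{E_{t-1}}\le\frac{1+2\Delta_t/n}{1-\Delta_t/(2Kn)}.$$
By (6), the product of these ratios over all such rounds is at most $2\mathrm e^{2K}$. Thus $\ln E_n=O(\ln n\cdot\ln(2M_n))$. Along regular horizons, (8) then gives
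$$H_n=O(\ln^2n). \tag{9}$$

### Step 2: Statement (b) holds along regular horizons

Take $v=(Q,\pi,P)$ with $\|v\|_{V_n}^2\le\sigma^2n$. All estimates in this step are uniform in such $v$. The ridge term gives $|v|=O(\sqrt n)$.

View $Q=\sum_{i=1}^kQ_iz^i$ and $P=\sum_{j\in J}P_jz^j$ as polynomials. Set
$$\ell=k+q,\qquad L=3^{\ell+1},\qquad F=QB+PA,\qquad N=1+|F|_1+|P|.$$
The degree of $F$ is at most $\ell$. The sequences $g=v^\top\phi$ and $g^\star=v^\top\phi^\star$ satisfy $\|g\|_n\le1$ and
$$Bg=Fe+Bg^\star,\qquad Bg^\star=(F-PC)\varepsilon+f, \tag{10}$$
where $f=P(c-\nu^\top x)+B\pi^\top x$. Note that $f_t=v^\top\xi_t$ for some bounded deterministic vectors $\xi_t$.

*Removing the rounds with large leverage.* Let $\tilde e_t=e_t\mathbf 1_{\{h_t\le1\}}$, which is predictable. Lemma 1 with $s=0$ and (9) give
$$\|\tilde e\|_n^2\le\frac{2X_n}{\sigma^2n}\le2\gamma^2+o(1). \tag{11}$$
Let $\mathcal B$ be the set of rounds $t\le n$ such that $h_{t-i}>1$ for some $0\le i\le\ell$. By (9), it has $O(\ln^2n)$ elements. A prime on an inner product or seminorm means that these rounds are omitted. Outside $\mathcal B$, we may replace $Fe$ by $F\tilde e$ in (10).

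It follows that $\|f\|'_n=O(N)$. On $\mathcal B$, we have $|f_t|=O(\sqrt n)$, so $\|f\|_n=O(N+\ln n)$. By (M4), we get $\langle f,z^j\varepsilon\rangle_n=o(N)$.

By (M3), omitting $\mathcal B$ changes this inner product by $o(1)$. The same holds for $\langle z^i\tilde e,z^j\varepsilon\rangle_n$ and $\langle z^i\varepsilon,z^j\varepsilon\rangle_n$.

*Bounding $F$.* For $0\le j\le\ell$, take the primed inner product of (10) with $z^j\varepsilon$. The terms $\langle z^i\tilde e,z^j\varepsilon\rangle'_n$ are $o(1)$ for $i\ge j$, by (M1). For $i<j$, they are eventually at most $2$ in absolute value, by (11). Since $\|Bg\|_n\le B_+$ and $|PC|\le2|P|$, we obtain
$$|F_j|\le B_++2|P|+2\sum_{i<j}|F_i|+o(N).$$
By induction, $|F|_1\le\frac{L-1}2(B_++2|P|)+o(N)$. Hence, for large $n$,
$$|F|_1\le\frac L2\big(B_++2|P|\big). \tag{12}$$
In Model 1 we have $P=0$ and $F=QB$, so $|Q|\le K$, as claimed.

*Bounding $v$ in Model 2.* From (10), (11) and (12),
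$$\|Bg^\star\|'_n\le B_++(\gamma+o(1))\,L\big(B_++2|P|\big).$$
By (M3), the rounds of $\mathcal B$ contribute $o(|v|)$ to $\|Bg^\star\|_n$. By Assumption 1, this is $o(\|g^\star\|_n)$. Moreover, $\|Bg^\star\|_n\ge B_-\|g^\star\|_n$. For large $n$, we thus have
$$(B_--o(1))\|g^\star\|_n\le2LB_++(2\gamma L+o(1))|P|.$$

Assumption 1 gives $|P|\le(\sigma/\tau)\|g^\star\|_n$, and $\gamma\kappa<1$ gives $2\gamma L\sigma/\tau\le B_-/4$. Therefore $\|g^\star\|_n\le4LB_+/B_-$ eventually. Using Assumption 1 again, we get $|v|\le K$ and
$$|P|\le\frac{4LB_+\sigma}{B_-\tau}=\frac{\kappa B_-}2.$$

### Step 3: All large horizons are regular

If $0\notin J$, then $|\phi_t|\le|\psi_t|$. By (6) and (8), $y_t^2\le Kn(1+KE_{t-1}/\lambda)$, so $M_n=O(n)$.

Suppose now that $0\in J$. Let $V_t^-$ and $h_t^-$ be the Gram matrix and the leverage obtained by deleting the coordinate of the current price. The Schur complement $S_t=\det V_t/\det V_t^-$ is the minimum of $\|v\|_{V_t}^2$ subject to $P_0=1$. It is therefore nondecreasing and at least $\lambda$. We have
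$$1+h_t=(1+h_t^-)\frac{S_t}{S_{t-1}}\le\Big(1+\frac{KE_{t-1}}\lambda\Big)\frac{S_n}\lambda,$$
so that $M_n=O(nS_n)$. For large $n$, there are two cases.

- If $S_n>n^2$, then (6) gives $|\hat B_{0,n}-B_0|^2\le Kn/S_n=o(1)$.
- If $S_n\le n^2$, then $n$ is regular. Lemma 1 and (9) give $\|\hat\theta_n-\theta^{(0)}\|_{V_n}^2\le(\gamma^2+o(1))\sigma^2n$. Step 2 then gives $|\hat B_{0,n}-B_0|\le(\gamma+o(1))\kappa B_-/2$.

The maximum principle for $1/B$ shows that $B_-\le|B_0|$. In both cases, therefore, $|\hat B_{0,n}|\ge|B_0|/2$ eventually. Step 2 of Protocol 1 now yields
$$|\phi_t|\le K\big(1+|\hat\theta_{t-1}|\big)\big(1+|\psi_t|\big). \tag{13}$$
By (6), $|\hat\theta_t|^2=O(t)$. Hence $|\phi_t|^2=O(nE_{t-1})$ uniformly in $t\le n$, and $M_n=O(n^2)$.

All large horizons are thus regular, which proves (b).

### Step 4: The leverages are bounded

This step uses a recursion of the type introduced by Guo and Chen (1991).

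First, $|\phi_t|\le K(1+|\psi_t|)$. This is clear if $0\notin J$. If $0\in J$, it follows from (13), because (b) and (6) show that $\hat\theta_t$ is bounded. Next,
$$h_{n+1}=\max\Big\{\frac{(v^\top\phi_{n+1})^2}{\sigma^2n}\;:\;\|v\|_{V_n}^2\le\sigma^2n\Big\}. \tag{14}$$
In this maximum, $Q$ and $P$ are bounded and $|\pi|=O(\sqrt n)$. As the contexts are bounded, we get $h_t\le K(1+|\psi_t|^2/t)$.

Choose $\rho\in(0,1)$ such that the coefficients of $1/B$ are $O(\rho^j)$. Set $u_0=0$ and $u_t=t^{-1}\sum_{j\ge0}\rho^jy_{t-j}^2$. By (7) and (M3), $|\psi_t|^2/t\le K(1+u_{t-1})$. Since $y_t^2=\Delta_t(1+h_t)$, we obtain
$$u_t\le(\rho+\zeta_t)u_{t-1}+\zeta_t,\qquad\text{where }\zeta_t=K\Delta_t/t .$$

By (6) and summation by parts, the $\zeta_t$ are bounded and $\sum_{i<t\le n}\zeta_t\le K'(1+\ln(n/i))$. Using $n/i\le1+n-i$,
$$u_n\le\sum_{i\le n}\zeta_i\,\rho^{n-i}\exp\Big(\frac1\rho\sum_{i<t\le n}\zeta_t\Big)\le K''\sum_{j\ge0}\rho^j(1+j)^{K'/\rho}<\infty .$$
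So $u_t$ is bounded, and hence so is $h_t$. Then (6) gives $\sum_{t\le n}y_t^2=O(n)$. Together with (8), this proves (a). ∎

## C. Proof of Proposition 1

**Comment.** We extract two sequences from the tracking errors: their correlations $(a_j)$ with past noises, and the profile $(b_j)$ of the current burst. A linear combination of the regressors has corresponding sequences $(\alpha_j)$ and $(\beta_j)$. Because filters commute, the four sequences satisfy an identity, to which we apply the Cauchy–Schwarz inequality.

### Step 1: Limits along a subsequence

Take a subsequence along which $h_{n+1}$ tends to $\limsup_t h_t$. For each $n$, choose a maximizer $v$ in (14) and set $g=v^\top\phi$. Then $\|g\|_n\le1$ and $g_{n+1}^2=\sigma^2n\,h_{n+1}$. By (10),
$$g=Gy-D\varepsilon+\bar f,$$
where
$$G=Q+\frac{PA}B,\qquad D=\frac{PC}B,\qquad\bar f=\pi^\top x+\frac PB(c-\nu^\top x).$$

By Lemma 2(b), we may assume that $Q$ and $P$ converge. Then $G$ and $D$ converge in $\ell^1$, and we keep the same letters for their limits. These satisfy
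$$G_0=D_0,\qquad|D|\le\frac{2|P|}{B_-}\le\kappa. \tag{15}$$

As $\|y\|_n$ is bounded, a diagonal extraction ensures that, for every $j\ge0$,
$$\langle y,z^j\varepsilon\rangle_n\to a_j,\qquad\frac{y_{n+1-j}}{\sigma\sqrt n}\to b_j .$$
Since $e_t$ is predictable, (M1) gives $a_0=1$. Replacing $y$ by $e$ changes neither the $a_j$ with $j\ge1$ nor, by (M3), any of the $b_j$.

### Step 2: The term $\bar f$ is negligible

We have $\|\bar f\|_n=O(1)$, so (M4) gives $\langle\bar f,z^j\varepsilon\rangle_n\to0$. We claim that also $\bar f_{n+1-j}=o(\sqrt n)$ for each $j\ge0$.

In Model 2, this holds because $v$ is bounded. In Model 1, $\bar f=\pi^\top x$. Let $U_t=I+\sum_{i\le t}x_ix_i^\top$. The traces of the $U_t^{-1}$ decrease and therefore converge, so
$$\frac{|U_{t-1}^{-1}x_t|^2}{1+x_t^\top U_{t-1}^{-1}x_t}=\operatorname{Tr}\big(U_{t-1}^{-1}-U_t^{-1}\big)\to0 .$$
As the contexts are bounded, $x_t^\top U_{t-1}^{-1}x_t\to0$. Since $\|\pi\|_{U_n}^2=O(n)$, the claim follows from the Cauchy–Schwarz inequality.

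### Step 3: Two Bessel inequalities

The inner product $\langle z^iy,z^j\varepsilon\rangle_n$ tends to $a_{j-i}$ if $i\le j$, the boundary terms being negligible by (M3). It tends to $0$ if $i>j$, by (M1). By Step 2 and dominated convergence, for every $j\ge0$,
$$\langle g,z^j\varepsilon\rangle_n\to\alpha_j=\sum_{i=0}^jG_ia_{j-i}-D_j,\qquad\frac{g_{n+1-j}}{\sigma\sqrt n}\to\beta_j=\sum_{i\ge0}G_ib_{i+j}.$$
Here $\alpha_0=0$ by (15), and $\beta_0^2=\limsup_t h_t$.

Consider the sequences $z^j\varepsilon$ and $t\mapsto\sigma\sqrt n\,\mathbf 1_{\{t=n+1-j\}}$, for $j\ge1$. By (M1)–(M3), every finite subfamily is asymptotically orthonormal for $\langle\cdot,\cdot\rangle_n$. Bessel's inequality, applied to $g$ and to $e$, gives
$$\sum_{j\ge1}(\alpha_j^2+\beta_j^2)\le1,\qquad b_0^2+\sum_{j\ge1}(a_j^2+b_j^2)\le\limsup_n\frac{R_{n+1}}{\sigma^2n}=r. \tag{16}$$
The term $b_0^2$ accounts for round $n+1$.

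### Step 4: The commutation identity

As $G\in\ell^1$ and $a,b\in\ell^2$, the following double sum converges absolutely:
$$\sum_{j\ge0}a_j\beta_j=\sum_{i,j\ge0}G_i\,a_j\,b_{i+j}=\sum_{j\ge0}b_j(\alpha_j+D_j).$$
Using $a_0=1$ and $\alpha_0=0$, we obtain
$$\beta_0=\sum_{j\ge1}\big(b_j\alpha_j-a_j\beta_j\big)+\sum_{j\ge0}b_jD_j .$$
By the Cauchy–Schwarz inequality, (15) and (16), the two sums are at most $\sqrt r$ and $\kappa\sqrt r$ in absolute value. Hence $\beta_0^2\le(1+\kappa)^2r$. ∎

## D. Proof of Theorem 3

**Comment.** Once logarithmic regret is available, the constant comes from a Lyapunov equation, as in the quadratic strong laws of stochastic approximation (Pelletier, 1998).

We work on the event $\{R_n=O(\ln n)\}$. In case (i), it has probability one by Theorem 1. In case (ii), we show that it has probability zero.

Dividing the consumption by $\sigma$ only replaces $\lambda I$ by another positive-definite matrix. This affects none of the estimates below, so we take $\sigma=1$. We write $O^*(t^{a})$ for a quantity that is $O(t^{a+\epsilon})$ for every $\epsilon>0$.

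### Step 1: Averages over windows

The contexts satisfy $x_t=\mathsf Ox_{t-1}$ for $t\ge2$, where $\mathsf O$ is orthogonal with eigenvalues $\mathrm e^{\mathrm i\omega}$, $\omega\in\Omega$. The sum of $x_tx_t^\top$ over any window of length $l$ is $lI+O(1)$.

Let $\mathsf S=\operatorname{diag}(\mathsf N,\mathsf O)$. For $j\ge0$, set $\Gamma_j=\mathsf S^j$ and $\Gamma_{-j}=\Gamma_j^\top$. Then, uniformly in $1\le l\le n$ and $0\le i,j\le\ln^2n$,
$$\sum_{n<t\le n+l}\phi_{t-i}\phi_{t-j}^\top=l\,\Gamma_{j-i}+\sqrt l\;O^*(n^0). \tag{17}$$

To see this, first replace $y$ by $\varepsilon$ in $\phi$. Each centered random entry is then a martingale sum whose moment of any order $u$ is $O(l^{u/2})$, by Burkholder's inequality. Markov's inequality and the Borel–Cantelli lemma give the stated bound. The terms involving $e$ obey the same bound, by the Cauchy–Schwarz inequality and $R_{2n}=O(\ln n)$.

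Set $\tilde\theta_t=\hat\theta_t-\theta^{(1)}$. The quantities $\phi_t$ and $y_t$ are $O^*(t^0)$, and (17) gives $V_t=tI+O^*(t^{1/2})$. By Lemma 1 with $s=1$ and by (2),
$$\tilde\theta_t=O^*(t^{-1/2}),\qquad\tilde\theta_t-\tilde\theta_{t-1}=O^*(t^{-1}).$$
Equations (1) and (2) give $Ce_t=-\tilde\theta_{t-1}^\top\phi_t$. Write $1/C=\sum_j\bar C_jz^j$ and $\chi=C^{-1}\phi$. As the $\bar C_j$ decay geometrically,
$$e_t=-\tilde\theta_{t-1}^\top\chi_t+O^*(t^{-1}). \tag{18}$$

Cut time into consecutive blocks, the block starting at $t$ having length $\lceil t^{1/4}\rceil$. On this block, $\tilde\theta\tilde\theta^\top$ is $O^*(t^{-1})$ and varies by $O^*(t^{-5/4})$. By (17), the block averages of $\phi\phi^\top$, $\phi\chi^\top$ and $\chi\chi^\top$ are within $O^*(t^{-1/8})$ of, respectively,
$$I,\qquad\bar{\mathsf G}=C(\mathsf S)^{-1},\qquad\bar\Sigma=\sum_{i,j\ge0}\bar C_i\bar C_j\Gamma_{j-i}.$$

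In any sum weighted by the entries of $\tilde\theta_{t-1}\tilde\theta_{t-1}^\top$, or by $1/t$, we may therefore replace these three products by their limits. The error is $O^*(t^{-9/8})$ per round, hence $O(1)$ in total. In particular, the matrix $W_n=\sum_{t\le n}\tilde\theta_{t-1}\tilde\theta_{t-1}^\top$ satisfies
$$R_n=\operatorname{Tr}(\bar\Sigma W_n)+O(1),\qquad\operatorname{Tr}W_n=\sum_{t\le n}(Ce_t)^2+O(1)=O(\ln n). \tag{19}$$

### Step 2: The Lyapunov equation

The vector $w_t=tV_t^{-1}\phi_t$ is predictable and equals $\phi_t+O^*(t^{-1/2})$. By (2),
$$t\,\tilde\theta_t\tilde\theta_t^\top-(t-1)\tilde\theta_{t-1}\tilde\theta_{t-1}^\top=\tilde\theta_{t-1}\tilde\theta_{t-1}^\top+(\varepsilon_t+e_t)\big(w_t\tilde\theta_{t-1}^\top+\tilde\theta_{t-1}w_t^\top\big)+\frac{y_t^2}t\,w_tw_t^\top .$$
We sum this identity over $t\le n$.

- The terms linear in $\varepsilon_t$ sum to $o(\ln n)$ by (M1), since $\sum_{t\le n}|w_t|^2|\tilde\theta_{t-1}|^2=d\operatorname{Tr}W_n+O(1)$.
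- The terms linear in $e_t$ sum to $-\bar{\mathsf G}W_n-W_n\bar{\mathsf G}^\top+O(1)$, by (18) and Step 1.
- The last terms sum to $I\ln n+O(1)$. Indeed, $y_t^2-\varepsilon_t^2=O^*(t^{-1/2})$, and the martingale $\sum_t(\varepsilon_t^2-1)w_tw_t^\top/t$ converges.

Therefore
$$n\,\tilde\theta_n\tilde\theta_n^\top+\bar{\mathsf G}W_n+W_n\bar{\mathsf G}^\top-W_n=I\ln n+o(\ln n).$$

Let $\mathcal N$ be the set of times $n$ with $n|\tilde\theta_n|^2\le\sqrt{\ln n}$. Since $\operatorname{Tr}W_n=O(\ln n)$, for every $\epsilon>0$ this set meets $[n,n^{1+\epsilon}]$ for all large $n$. The sequence $W_n/\ln n$ is bounded. Each of its limit points $W$ along $\mathcal N$ is positive semidefinite and satisfies
$$\bar{\mathsf G}W+W\bar{\mathsf G}^\top-W=I. \tag{20}$$

### Step 3: Conclusion

Let $u$ be a unit eigenvector of the block $\mathsf O$, with eigenvalue $\mathrm e^{\mathrm i\omega}$. Multiplying (20) by $u^*$ on the left and by $u$ on the right gives
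$$\frac{1-|C(\mathrm e^{\mathrm i\omega})-1|^2}{|C(\mathrm e^{\mathrm i\omega})|^2}\;u^*Wu=1 .$$
As $u^*Wu\ge0$, this is impossible when $|C(\mathrm e^{\mathrm i\omega})-1|\ge1$. This proves (ii).

For (i), note that $\bar\Sigma$ is block diagonal. Its first block is $\Sigma$, and $\bar\Sigma u=|C(\mathrm e^{\mathrm i\omega})|^{-2}u$. By (20), the first diagonal block of $W$ is $\mathsf P$. Thus $\operatorname{Tr}(\bar\Sigma W)$ equals the constant in (i) for every limit point $W$.

By (19), $R_n/\ln n$ converges to this constant along $\mathcal N$. Since $R_n$ is nondecreasing and $\mathcal N$ eventually meets every interval $[n,n^{1+\epsilon}]$, the convergence holds along all integers. ∎
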